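# The Cost of Score-Only Guidance in Jump Diffusion Models with a Shared Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Trans-dimensional jump diffusion models generate an object by denoising its components while inserting new ones. They can be conditioned at test time by guiding the score and leaving the insertions unchanged. We determine the worst-case control energy that this requires when all components share one noise level. The model is the exact time reversal, sampled without corrector steps.

In fixed dimension, reaching an event of probability $e^{-L}$ costs $L$. For every $L\ge CN$, where $C$ is a constant, we construct point clouds with at most $N$ components and $\delta$-separated values on which it costs $\Omega(N^2L/\delta^2)$. This holds for every adapted guidance drift, and for every noise schedule, deletion rate and deletion order that ignore the component values. We prove a matching upper bound for $\delta$-separated values in the unit ball of dimension at most $L$, when the target is one datapoint that neither extends nor is extended by another. For such targets, denoising the components one at a time brings the cost back to $L$. We also give data with at most two components on which the exact conditional score has total variation error arbitrarily close to one under all of these schedules.

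## 1 Introduction

Molecules, videos and layouts vary in size, so a generative model for them must decide how many components to produce. Campbell et al. [1] make this decision during generation. Their forward process adds noise and deletes components, and its time reversal denoises and inserts them. A main motivation is guidance. They modify the score to reflect a condition, and keep the insertion rate and the law of new components unconditional. The rate can react to the guided values, and the guided score can repair an unsuitable insertion. We call this *score-only guidance*.

Their molecule experiments show that the outcome depends on when components are inserted. It is natural to hope that a better schedule, or a better guidance drift, would make conditioning as efficient as it is in fixed dimension. There, an event of probability $e^{-L}$ can be enforced with control energy exactly $L$ [2, 3].

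We show that this is impossible when all components share one noise level, as they do in the molecule model of [1]. Guidance can influence an insertion only if the existing components are informative, which calls for low noise. It can cheaply repair a new component only if much denoising remains, which calls for high noise. With a shared noise level, all the repairs compete for one short interval of time.

On suitable data the cost rises from $L$ to order $N^2L/\delta^2$, where $N$ is the maximum size and $\delta$ is the separation between component values. For fixed $\delta$ and $L$ of order $N$, a linear cost becomes cubic. The bound allows both the schedule and the drift to be chosen with full knowledge of the data and the condition. Table 1 summarizes the results, which concern exact continuous-time samplers without corrector steps.

**Table 1.** Worst-case cost, as a KL divergence between path laws, of generating a datapoint $w$ of probability $e^{-L}$. The last two rows assume that no other datapoint is a prefix or an extension of $w$. The last row is for success probability $1/2$, $L\ge CN$, and $\delta$-separated values in the unit ball of dimension at most $L$, with $\delta\le1/2$.

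| Sampler | What is guided | Cost |
|---|---|---|
| Fixed dimension | score | $L$ (classical) |
| Shared noise level | score, jumps and initial law | $L$ (Doob transform) |
| One component at a time | score | $L$ (Proposition 1) |
| Shared noise level, best schedule | score | $\Theta(N^2L/\delta^2)$ (Propositions 2 and 3) |

## 2 Background

A state $\mathbf X=(n,\mathbf x)$ consists of $n\in\{1,\dots,N\}$ components $x_1,\dots,x_n\in\mathbb R^d$. The data distribution $p$ has finite support. We call it *$\delta$-separated* if all component values lie in the closed unit ball and distinct values are at least $\delta$ apart. A datapoint $w$ is *isolated* if no other datapoint is a prefix of $w$ or has $w$ as a prefix.

The forward process of [1] runs a variance preserving diffusion with coefficient $\beta_t>0$. Put $\alpha_t=\exp(-\int_0^t\beta_s\,ds)$. We divide the state by $\sqrt{\alpha_t}$ and use the noise level $v=(1-\alpha_t)/\alpha_t\in[0,V]$ as time. Each component is then a standard Brownian motion started at its clean value. When $n$ components are present, a deletion occurs at rate $\lambda_v(n)$, and the deleted index has law $K^{\rm del}(i\mid n)$.

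A *schedule* is any choice of $V$, of $K^{\rm del}$, and of nonnegative rates that are integrable on $[0,V]$, with $\lambda_v(1)=0$. We set $\lambda_v(N+1)=0$.

Let $p_v$ be the density of the forward process. Let $\hat{\mathbf x}_v(\mathbf X)$ be the posterior mean of the clean values of the components present, so that the score is $(\hat{\mathbf x}_v-\mathbf x)/v$. The sampler starts at level $V$ with one component of law $\mathcal N(0,(1+V)I_d)$. With $s=V-v$, it evolves between jumps as

$$
d\mathbf x=\Big(\frac{\hat{\mathbf x}_v(\mathbf X)-\mathbf x}{v}+\mathbf u\Big)ds+d\mathbf W. \tag{1}
$$

It inserts a value $y$ at position $i$ with intensity

$$
\lambda_v(n+1)\,K^{\rm del}(i\mid n+1)\,\frac{p_v(\mathrm{ins}(\mathbf X,y,i))}{p_v(\mathbf X)}\,dy. \tag{2}
$$

For $\mathbf u=0$, these are the time-reversed dynamics of [1, Proposition 1].

A *guide* is any progressively measurable process $\mathbf u$ for which (1)–(2) has a solution and which is square integrable on compact subintervals of $(0,V]$. It may use the whole past and additional randomness. We write $\mathbf X_0=w$ if the sampler ends with the size of $w$ and its values converge to those of $w$. The *energy* of a guide is

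$$
\mathcal E=\frac12\int_0^V\|\mathbf u\|^2\,dv .
$$

For a guide that is a function of the past trajectory, Girsanov's formula identifies $\mathbb E[\mathcal E]$ with the KL divergence of the guided path law from the unguided one. It is unaffected by our change of coordinates, and it is the penalty used in control-based fine-tuning [4, 5].

## 3 The Cost of Score-Only Guidance

We first describe a sampler for which score-only guidance loses nothing. We then give lower and upper bounds for a shared noise level. The proofs are in Appendix A.

### 3.1 Separate Noise Levels

The video model of [1] finishes denoising one frame before adding another. We idealize this as the *sequential sampler*. Given a clean prefix that is to be continued, it generates the next component by an exact diffusion from $v=\infty$ to $v=0$. It then stops or continues with the probabilities given by $p$.

For a likelihood $\ell\ge0$ with positive mean, let $p^\ell\propto\ell p$. The guided sequential sampler uses the scores of $p^\ell$ and the stopping probabilities of $p$.

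**Proposition 1.** *Suppose that $\ell$ takes equal values on any two datapoints of which one is a prefix of the other. Then the guided sequential sampler outputs $p^\ell$, with expected energy $\mathrm{KL}(p^\ell\,\|\,p)$. In particular, it generates an isolated datapoint of probability $e^{-L}$ with expected energy $L$.*

This follows directly from the fixed dimensional theory. It shows that leaving the insertions unguided is not by itself an obstacle for isolated targets.

### 3.2 Lower Bound for a Shared Noise Level

Fix $\varepsilon\in(0,1)$ and put

$$
\eta=\varepsilon/50,\qquad \kappa=\eta^3,\qquad z=\kappa/3 .
$$

For $N\ge2$, $\delta\in(0,1/2]$ and $\Gamma\ge0$, define a distribution $p$ with $d=1$ by normalizing the following weights.

| Datapoint | Weight |
|---|---|
| each tuple with one entry $1$ and $m-1$ entries $0$, for $1\le m\le N$ | $z^m$ |
| the target $w=(0,\dots,0)$ of size $N$ | $z^{N+1}$ |
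| each of the singletons $(\delta)$ and $(-\delta)$ | $\Gamma/2$ |

We call this the *marked cloud distribution*, and we call a component of value $1$ a *mark*. The distribution is permutation invariant and $\delta$-separated, and $w$ is isolated. The condition that all components equal $0$ singles out $w$ without mentioning its size.

**Proposition 2.** *Let $L\ge4N\log(1/z)$, and choose $\Gamma$ so that $p(w)=e^{-L}$. For every schedule and every guide,*

$$
\mathbb P\Big(\mathbf X_0=w\ \text{ and }\ \mathcal E<\frac{N^2L}{4000\,\delta^2}\Big)\le\varepsilon .
$$

The singletons $\pm\delta$ act as a gate. Above noise level $h=\delta^2/L$, one of them explains the first component well wherever the guide puts it. Hence the insertions must take place below $h$. Each new component is then likely to be a mark, and a cloud containing a mark looks finished. To obtain another insertion, the guide must remove the mark. Doing so within an interval of length $\Delta$ costs order $1/\Delta$. Order $N$ such intervals must fit inside $[0,h]$, so the total is of order $N^2/h$.

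Two difficulties arise in making this argument valid for all schedules. First, insertion times carry information about the final size. The guide might exploit them to make the sampler commit to a large cloud. We exclude this using total positivity of the deletion process. Second, the model's own drift might remove marks at no cost. We exclude this with a potential function whose unguided drift is nonnegative.

### 3.3 A Matching Upper Bound

**Proposition 3.** *There is an absolute constant $C$ with the following property. For all $N,d\ge1$, $L\ge0$, $\delta\in(0,1]$ and $\varepsilon\in(0,1)$, there is one schedule such that, for every $\delta$-separated $p$ and every isolated $w$ with $p(w)\ge e^{-L}$, some guide satisfies $\mathbb P(\mathbf X_0=w)\ge1-\varepsilon$ and, almost surely,*

$$
\mathcal E\le \frac{CN^2}{\delta^2}\Big(L+d+\log\frac{6N}{\varepsilon}\Big).
$$

The schedule inserts the components in separate intervals at low noise, and the guide repairs each one before the next arrives.

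By Proposition 2 with $\varepsilon=1/4$, success probability $1/2$ requires $\mathbb E[\mathcal E]\ge N^2L/(16000\,\delta^2)$. Together with Proposition 3, this gives the last row of Table 1.

### 3.4 Data with Two Component Types

A gap remains when the gate is removed.

**Proposition 4.** *Let $\Gamma=0$ and $N\ge8$, so that all values lie in $\{0,1\}$ and $\log(1/p(w))\le(N+1)\log(1/z)$. There is $c>0$, depending only on $\varepsilon$, such that every schedule and every guide satisfy*

$$
\mathbb P(\mathbf X_0=w\ \text{ and }\ \mathcal E<cN^2)\le\varepsilon .
$$

## 4 Related Work

The equality between relative entropy and minimal drift energy goes back to Föllmer [2]. We use it in the form given by Verdú [3]. Uehara et al. [4] and Domingo-Enrich et al. [5] treat fine-tuning as stochastic control. The latter show that an uncontrolled initial state biases the result, and remove the bias with a memoryless noise schedule. This is the closest conceptual precedent we know, since each insertion introduces another uncontrolled initial value. Proposition 2 shows that no choice of shared schedule resolves the resulting difficulty.

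Other negative results on guidance, such as [6, 7], analyze particular guidance rules in fixed dimension. Proposition 2 covers all adapted drifts. For that class, the only earlier lower bound we know is the data processing inequality, which gives order $L$.

When the jumps can also be changed, the standard construction is the Doob transform. Nisonoff et al. [8] guide the rates of discrete diffusions. Zlotchevski and Chen [9] solve the Schrödinger bridge problem for regime-switching jump diffusions by controlling drift, jumps and switching together. On the empirical side, Goldszal et al. [10] fine-tune a flexible-size molecule generator to produce large molecules. They reach a mean of 77.7 atoms, against 31.5 when insertion and deletion decisions come from the frozen model. Their generator differs from (1)–(2), so our results do not apply to it directly.

Separate noise levels for different components appear in the video model of [1], in Diffusion Forcing [11], and in the variable-length framework of Rojas et al. [12]. Propositions 1 and 2 separate the fully sequential version of this design from the shared one. The total positivity argument that we use is due to Karlin and McGregor [13].

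## 5 Applications

### 5.1 Conditional Scores

For a positive likelihood $\ell$, let $H_v(\mathbf X)=\mathbb E[\ell(\mathbf X_0)\mid\mathbf X_v=\mathbf X]$ under the forward process. The exact conditional score corresponds to the guide

$$
\mathbf u=\nabla\log H_v=(\hat{\mathbf x}^\ell_v-\hat{\mathbf x}_v)/v,
$$

where $\hat{\mathbf x}^\ell_v$ is the posterior mean under $p^\ell$. For data in the unit ball, its components have norm at most $2/v$. Guides of this size need insertions at exponentially small noise levels.

**Proposition 5.** *Take the data of Proposition 2 and let $\gamma>0$. Suppose that $|u_i|\le\gamma/v$ for all $i$ and $v$, and that the deletion rates vanish for*

$$
v\le\Big(1+\frac1{16\gamma}\Big)^{2-N/2}.
$$

*Then $\mathbb P(\mathbf X_0=w)\le\varepsilon$.*

The main molecule model of [1] switches off deletions during the first tenth of forward time. For a fixed $\beta_t$ and a fixed guidance weight, a schedule of this kind meets the hypothesis once $N$ is large.

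For soft conditions, the exact conditional score can fail with just two components, even when insertions are allowed at arbitrarily low noise.

**Proposition 6.** *For every $\varepsilon\in(0,1/3)$ and $\gamma_0\ge1$, there are a distribution $p$ with $N=2$, $d=1$ and a positive likelihood $\ell$ with the following properties. The guided sequential sampler outputs $p^\ell$ exactly. For every schedule and every $\gamma\in[0,\gamma_0]$, the output of (1)–(2) with $\mathbf u=\gamma\nabla\log H_v$ is at total variation distance at least $1-3\varepsilon$ from $p^\ell$.*

### 5.2 Fine-Tuning

Consider maximizing $R\,\mathbb P(\mathbf X_0=w)-\mathbb E[\mathcal E]$ over guides, for a reward $R>0$ and the data of Proposition 2. The intended output law is proportional to $p\exp(R\mathbf 1_w)$. It gives $w$ mass at least $1-\varepsilon$ as soon as $R\ge L+\log(1/\varepsilon)$.

Write $E_*=N^2L/(4000\delta^2)$. By Proposition 2, a guide with success probability $P$ has $\mathbb E[\mathcal E]\ge(P-\varepsilon)E_*$. Suppose that $R\le E_*/2$. A guide that does at least as well as $\mathbf u=0$ has a nonnegative objective, and therefore has $P\le2\varepsilon$.

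## 6 Discussion

With a shared noise level, score-only guidance can cost a factor of order $N^2/\delta^2$ more than the information in the condition. In the regime of Table 1, this factor is tight. It disappears if the whole process is Doob transformed, or if the components are denoised one at a time.

These are worst-case results with unoptimized constants, and they do not contradict the gains reported in [1] for small molecules. We have not treated deletions that depend on component values. Nor have we treated corrector steps, which the conditional molecule experiments of [1] use. The amount of correction needed to close the gap is open, as is the optimal cost when $L$ is much smaller than $N$.

# Appendix

Section A.1 collects facts about the deletion process. Sections A.2–A.7 prove the propositions in order. The two lemmas behind the lower bounds are in Section A.3.

## A Proofs

### A.1 Notation and Setup

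Let $\tau_k$ be the level at which the sampler reaches size $k$, with $\tau_k=0$ if it never does. Thus $V=\tau_1\ge\tau_2\ge\dots\ge\tau_{N+1}=0$. The words "before" and "after" refer to the sampler's time, in which $v$ decreases. Let $\varphi_v$ be the density of $\mathcal N(0,vI_d)$.

Let $q_v(n\mid m)$ be the probability that the forward process started at size $m$ has size $n$ at level $v$. For almost every $v$,

$$
\partial_vq_v(n\mid m)=\lambda_v(n+1)q_v(n+1\mid m)-\lambda_v(n)q_v(n\mid m). \tag{3}
$$

Since the rates are integrable, $q_v(n\mid n)>0$. For $m>n$, equation (3) gives

$$
\frac{q_v(n\mid m)}{q_v(n\mid n)}=\int_0^v\frac{\lambda_t(n+1)\,q_t(n+1\mid m)}{q_t(n\mid n)}\,dt. \tag{4}
$$

For $m<m'$ we have

$$
q_v(n+1\mid m)\,q_v(n\mid m')\le q_v(n\mid m)\,q_v(n+1\mid m'),
\qquad q_v(1\mid m')\le q_v(1\mid m). \tag{5}
$$

To see this, follow [13] and run independent size processes from $m$ and $m'$. They move by single steps and almost surely never jump together. If they end at $n+1$ and $n$ respectively, they must have met. Exchanging their paths after the first meeting proves the first inequality. Merging their paths at that meeting proves the second.

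### A.2 Proof of Proposition 1

Consider a clean prefix of positive probability under $p^\ell$. If it is not a datapoint, its stopping probability is zero under both $p$ and $p^\ell$. If it is a datapoint, then $\ell$ is constant on it and all its extensions, so the two stopping probabilities again agree. The guided sampler is therefore the sequential sampler of $p^\ell$.

For finitely supported laws $\mu\ll\nu$ on $\mathbb R^d$, the identity of [3] reads

$$
\mathrm{KL}(\mu\|\nu)=\frac12\int_0^\infty\mathbb E_{\mu*\varphi_v}\Big\|\nabla\log\frac{\mu*\varphi_v}{\nu*\varphi_v}\Big\|^2dv .
$$

Thus, given the prefix, the expected energy spent on the next component is the KL divergence between its laws under $p^\ell$ and $p$. The stopping decisions contribute no divergence. By the chain rule, the total is $\mathrm{KL}(p^\ell\|p)$. For an isolated $w$, take $\ell=\mathbf 1_w$. ∎

### A.3 Proof of Proposition 2

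Until the last step of this section, $\Gamma\ge0$ is arbitrary.

**The backward process.** For a state of size $n$ at level $v$, define

$$
\Lambda=\sum_{i=1}^ne^{(x_i-1/2)/v},\qquad c_m=z^m\big(\Lambda+m-n+z\mathbf 1_{\{m=N\}}\big)\quad(n\le m\le N).
$$

When $n=1$, add $\Gamma e^{-\delta^2/(2v)}\cosh(\delta x_1/v)$ to $c_1$.

The surviving indices are independent of the data values given the size. In a marked tuple of size $m$, the mark is either one of the $n$ survivors or one of the $m-n$ deleted components. Also, $\varphi_v(x-1)=\varphi_v(x)e^{(x-1/2)/v}$. Hence, for every $K^{\rm del}$,

$$
p_v(n,\mathbf x)=\frac1Z\prod_{i=1}^n\varphi_v(x_i)\sum_{m\ge n}c_m\,q_v(n\mid m), \tag{6}
$$

where $Z$ is the total weight. This density is positive everywhere. Summing and integrating (2) gives the total insertion rate

$$
r=\lambda_v(n+1)\frac{\sum_mc_m\,q_v(n+1\mid m)}{\sum_mc_m\,q_v(n\mid m)}. \tag{7}
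$$

Define the deterministic quantities

$$
O_v(n)=\sum_{m>n}\kappa^{m-n}\frac{q_v(n\mid m)}{q_v(n\mid n)},\qquad
\omega_v(n)=\frac{\sum_{m\ge n}z^m(m-n+z\mathbf 1_{\{m=N\}})\,q_v(n\mid m)}{\sum_{m\ge n}z^m\,q_v(n\mid m)} .
$$

By (4), $O_v(n)$ is nondecreasing in $v$ and vanishes at $v=0$. Since $jz^j\le\kappa^j$ and $q_v(1\mid1)=1$,

$$
\omega_v(n)\le z+O_v(n),\qquad O_V(1)\le\frac{\kappa}{1-\kappa}\le\eta^2. \tag{8}
$$

We record three consequences of (6) and (7).

**(a)** A component inserted into a state of size $n$ is drawn from $\mathcal N(1,v)$ with probability $1/(1+\Lambda+\omega_v(n+1))$, and from $\mathcal N(0,v)$ otherwise.

**(b)** For $n\ge2$, the posterior mean is $\hat x_i=e^{(x_i-1/2)/v}/(\Lambda+\omega_v(n))$.

**(c)** If $c_m/c_n\le K\kappa^{m-n}$ for all $m>n$, then $r\le K\,\partial_vO_v(n)$. Indeed, keep only the term $m=n$ in the denominator of (7) and use (4). When $\Lambda\ge\eta$ we may take $K=1/\eta$, because

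$$
c_{n+j}/c_n\le z^j(\Lambda+j+1)/\Lambda\le z^j(j+2)/\eta\le\kappa^j/\eta .
$$

**Insertion times.** The quantity $O_v(n)$ measures how strongly the current size and level suggest that more components are to come. The next lemma shows that the guide has little chance of making it large.

**Lemma 1.** *For every schedule, every guide and every $k\in\{1,\dots,N\}$,*

$$
\mathbb P\big(\tau_k>0,\ O_{\tau_k}(k)>\eta^2\big)\le2\eta .
$$

*Proof.* The case $k=1$ follows from (8). Fix $k\ge2$. For $n\le k$, put

$$
D_v(n)=\sum_{m\ge k}\kappa^mq_v(n\mid m),\qquad G_v(n)=\frac{\sum_{m>k}\kappa^mq_v(n\mid m)}{D_v(n)},
$$

where $G_v(n)$ is defined when $D_v(n)>0$. Then $G_v(k)=O_v(k)/(1+O_v(k))$.

We first deal with vanishing denominators. Let $n<k$. By (4), the zero set of $v\mapsto D_v(n)$ is an interval starting at $0$, and $\lambda_v(n+1)D_v(n+1)=0$ almost everywhere on it. The insertion rate has the factor $\lambda_v(n+1)$. So, almost surely, a trajectory on which $D$ vanishes keeps $D=0$ through all later insertions. Such a trajectory never reaches size $k$, where $D>0$. We may therefore assume $D_V(1)>0$. Moreover, on $\{\tau_k>0\}$, $D$ is almost surely bounded away from zero until $\tau_k$. Finally, $D_v(n)>0$ implies $D_v(n+1)>0$, since a size process that can pass through $n+1$ can also remain there.

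Suppose that nonnegative weights satisfy $\nu_{m'}\mu_m\ge\nu_m\mu_{m'}$ for all $m<m'$. Write $a_m=q_v(n\mid m)$ and $b_m=q_v(n+1\mid m)$. By (5),

$$
\langle\nu,b\rangle\langle\mu,a\rangle-\langle\mu,b\rangle\langle\nu,a\rangle
=\sum_{m<m'}(\nu_{m'}\mu_m-\nu_m\mu_{m'})(b_{m'}a_m-b_ma_{m'})\ge0. \tag{9}
$$

Let $n<k$ and $D_v(n)>0$. For every $\mathbf x$ and every $m$ with $n<m<N$, we have $c_{m+1}\le z(2+z)c_m\le\kappa c_m$. Hence (9) applies with $\mu_m=c_m$ and $\nu_m=\kappa^m\mathbf 1_{\{m\ge k\}}$. It gives

$$
r\le\bar r:=\lambda_v(n+1)\frac{D_v(n+1)}{D_v(n)} .
$$

It also applies with $\mu_m=\kappa^m\mathbf 1_{\{m\ge k\}}$ and $\nu_m=\kappa^m\mathbf 1_{\{m>k\}}$, and gives $G_v(n+1)\ge G_v(n)$.

By (3), $\partial_vG_v(n)=\bar r\,(G_v(n+1)-G_v(n))$. Along the sampler, $G_v(n_v)$ therefore has drift

$$
(r-\bar r)\big(G_v(n+1)-G_v(n)\big)\le0 .
$$

Stop when the size reaches $k$, when $D\le1/j$, or at level $0$. The stopped process is a bounded nonnegative supermartingale. The second inequality of (5) gives $G_V(1)\le\kappa$. Letting $j\to\infty$ and using Fatou's lemma, we obtain

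$$
\mathbb E\big[\mathbf 1_{\{\tau_k>0\}}G_{\tau_k}(k)\big]\le\kappa .
$$

If $O_{\tau_k}(k)>\eta^2$, then $G_{\tau_k}(k)\ge\eta^2/2$. Markov's inequality now gives the bound $2\kappa/\eta^2=2\eta$. ∎

**The cost of one repair.** Put $h_0=1/(32\log(1/\eta))$. Call $k\in\{2,\dots,N\}$ *costly* if $\tau_k>0$ and

$$
\int_{\tau_{k+1}}^{\tau_k}\|\mathbf u\|^2dv\ge\frac1{256(\tau_k-\tau_{k+1})}. \tag{10}
$$

For guides that satisfy $|u_i|\le\gamma/v$, we also require

$$
\tau_k\ge\Big(1+\frac1{16\gamma}\Big)\tau_{k+1}. \tag{11}
$$

Given $h\le h_0$, call $k$ *exceptional* if $\mathbf X_0=w$, $\tau_k\le h$, and $k$ is not costly.

**Lemma 2.** *For every schedule, every guide and every $h\in(0,h_0]$, with probability at least $1-48\eta$ there are fewer than $(N-1)/4$ exceptional indices.*

*Proof.* By Markov's inequality, it suffices to show that each $k$ is exceptional with probability at most $12\eta$. We discard five events, each understood as a subset of $\{0<\tau_k\le h\}$. The first four are as follows.

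1. The event $O_{\tau_k}(k)>\eta^2$. It has probability at most $2\eta$ by Lemma 1.

2. The event that $\Lambda\ge\eta$ just before $\tau_k$. By (c), its conditional probability at $\tau_{k-1}$ is at most $O_{\tau_{k-1}}(k-1)/\eta$. By Lemma 1, its probability is at most $3\eta$.

3. The event that $\tau_{k+1}>0$ and $\Lambda\ge\eta$ just before $\tau_{k+1}$. In the same way, it has probability at most $3\eta$.

4. The event that events 1 and 2 do not occur and the value inserted at $\tau_k$ is below $3/4$. By (a), (8) and the Gaussian tail bound, it has probability at most $\eta+z+\eta^2+e^{-1/(32h)}\le3\eta$.

Write $\tau=\tau_k$. While the size is $k$, define

$$
Y=\log(1+\Lambda),\qquad \pi_i=\frac{e^{(x_i-1/2)/v}}{1+\Lambda},\qquad
M=\int\frac{\pi\cdot d\mathbf W}{v},\qquad S=\int\frac{\|\pi\|^2}{v^2}\,ds,
$$

with the integrals starting at level $\tau$. The process $\exp(-M/2-S/8)$ is a nonnegative local martingale started at $1$. The fifth event is that $-M-S/4$ ever reaches $1/(16\tau)$. By the maximal inequality, it has probability at most $e^{-1/(32h)}\le\eta$.

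The five probabilities sum to at most $12\eta$. Suppose that none of the events occurs, that $\mathbf X_0=w$ and that $\tau\le h$. We show that $k$ is costly.

The new component is at least $3/4$, so $Y\ge1/(4\tau)$ at level $\tau$. There is a level $\sigma\in(\tau_{k+1},\tau)$ at which $\Lambda=1$. For $k<N$, this follows from the exclusion of event 3. For $k=N$, it follows because $\mathbf x\to0$ forces $\Lambda\to0$. Since $\log2\le1/(8\tau)$, the potential $Y$ falls by at least $1/(8\tau)$ between levels $\tau$ and $\sigma$.

Itô's formula and (1) give

$$
d\,e^{(x_i-1/2)/v}=e^{(x_i-1/2)/v}\Big(\frac{\hat x_i}{v^2}\,ds+\frac{u_i\,ds+dW_i}{v}\Big),
$$

and therefore

$$
dY=\frac{\pi\cdot\hat{\mathbf x}-\|\pi\|^2/2}{v^2}\,ds+\frac{\pi\cdot\mathbf u}{v}\,ds+dM .
$$

For $v\le\tau$ we have $\omega_v(k)\le z+O_\tau(k)\le1$. By (b), $\hat x_i\ge\pi_i\ge0$, so the first term is at least $dS/2$. Integrating and using $M\ge-S/4-1/(16\tau)$ yields

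$$
\int_\sigma^\tau\frac{|\pi\cdot\mathbf u|}{v}\,dv\ge\frac1{8\tau}+\frac S2+M\ge\frac1{16\tau}+\frac S4, \tag{12}
$$

where $S$ and $M$ are evaluated at level $\sigma$.

Since $\sum_i\pi_i\le1$, we have $0<S\le(\tau-\sigma)/(\sigma\tau)$. By (12) and the Cauchy–Schwarz inequality,

$$
\int_\sigma^\tau\|\mathbf u\|^2dv\ge\frac1{256\tau^2S}+\frac1{32\tau}
\ge\frac{\sigma}{256\tau(\tau-\sigma)}+\frac1{256\tau}=\frac1{256(\tau-\sigma)} .
$$

This implies (10). If $|u_i|\le\gamma/v$, the left side of (12) is at most $\gamma(1/\sigma-1/\tau)$. Hence $\tau/\sigma\ge1+1/(16\gamma)$, which implies (11). ∎

If $J$ indices with $\tau_k\le h$ are costly, their intervals have disjoint interiors and total length at most $h$. By (10) and the Cauchy–Schwarz inequality,

$$
\mathcal E\ge\frac{J^2}{512\,h}. \tag{13}
$$

**Concluding the proof.** The weights other than the gate sum to some $Z_0\le1$. The equation $p(w)=e^{-L}$ gives $\Gamma=e^Lz^{N+1}-Z_0$. The assumption on $L$ gives $e^Lz^{N+1}\ge2e^{L/2}$, so $\Gamma\ge e^{L/2}$.

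Take $h=\delta^2/L$. Since $\delta\le1/2$ and $L\ge8\log(1/z)$, we have $h\le h_0$. For $n=1$ and $v\ge h$, whatever the value of $x_1$,

$$
c_1\ge z\Lambda+\Gamma e^{-L/2}\ge z(\Lambda+1),\qquad
\frac{c_m}{c_1}\le z^{m-1}\frac{\Lambda+m}{\Lambda+1}\le\kappa^{m-1}\quad(m\ge2).
$$

By (c) with $K=1$ and by (8), $\mathbb P(\tau_2>h)\le O_V(1)\le\eta$.

Combine this with Lemma 2. Outside an event of probability $49\eta\le\varepsilon$, the equality $\mathbf X_0=w$ implies that $\tau_2\le h$ and that more than $3(N-1)/4\ge3N/8$ indices are costly. By (13),

$$
\mathcal E\ge\frac{9N^2}{64\cdot512\,h}\ge\frac{N^2L}{4000\,\delta^2}. \qquad ∎
$$

### A.4 Proof of Proposition 3

**The schedule.** Put

$$
B=L+d+\log(6N/\varepsilon),\qquad h=\frac{\delta^2}{256B},\qquad\Delta=\frac h{2N}.
$$

Divide $[h,2h]$ into $2N$ intervals of length $\Delta$. In the order in which the sampler meets them, call them $J_1,I_2,J_2,I_3,\dots,J_N,I_{N+1}$. For $2\le n\le N$, let $\lambda_v(n)=A/\Delta$ on $I_n$ and zero elsewhere. Here $A$ is large enough that $\theta=1-e^{-A}$ satisfies $\theta^N\ge1/2$. Always delete the last component, and take any $V\ge1$.

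**The guide.** Let $n_*$ be the size of $w$. Set $\mathbf u=0$ outside $[h,2h]$. On $[h,2h]$, set

$$
\mathbf u=-(\hat{\mathbf x}_v-\mathbf x)/v+\mathbf b .
$$

During $J_k$, for $k\le n_*$, the $k$th component of $\mathbf b$ is $(w_k-x_k^{\rm start})/\Delta$, where $x_k^{\rm start}$ is the value at the start of $J_k$. Otherwise $\mathbf b$ is zero.

Realize the noise on $[h,2h]$ by $N$ independent Brownian motions started from zero at level $2h$. Switch the guide off permanently at the first of the following failures.

1. One of these Brownian motions reaches norm $\delta/8$.
2. The first component at level $2h$, or a later component at its insertion, has norm above $2$.
3. No insertion occurs in $I_{k+1}$ for some $k<n_*$, or an insertion occurs in $I_{n_*+1}$.

On $[h,2h]$ and before a failure, all components have norm at most $3$, and $\|\mathbf b\|\le4/\Delta$. Hence

$$
\mathcal E\le\frac{16N}{h}+\frac{16N}{\Delta}\le\frac{48N^2}{h},
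$$

which is the claimed bound. Also, from the end of $J_k$ until level $h$ or a failure, $\|x_k-w_k\|\le\delta/4$.

**Failures 1 and 2.** A standard Gaussian $\xi$ in $\mathbb R^d$ satisfies $\mathbb Ee^{\|\xi\|^2/4}=2^{d/2}$. By Doob's inequality, failure 1 has probability at most $N2^{d/2}e^{-B}\le\varepsilon/6$.

By (2), the law of an inserted value is a mixture of Gaussians with means in the unit ball and variance at most $2h$ per coordinate. Above level $2h$, the first component satisfies $d(x_1/v)=\hat x_1\,ds/v^2+dW/v$. At $v=2h$ it is therefore the sum of a vector of norm at most $1$ and a centered Gaussian with variance $v+v^2/V^2\le4h$ per coordinate. So failure 2 has probability at most $N2^{d/2}e^{-1/(16h)}\le\varepsilon/6$.

**Failure 3.** Suppose that the size is $k\le n_*$, that $v\in I_{k+1}$ with $k<N$, and that no failure has occurred. For a datapoint $a$ of size $|a|\ge k$, put

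$$
f(a)=\prod_{i\le k}\frac{\varphi_v(x_i-a_i)}{\varphi_v(x_i-w_i)} .
$$

If $a$ and $w$ agree in their first $k$ components, then $f(a)=1$. At a disagreement, $\|x_i-a_i\|\ge3\delta/4$ and $\|x_i-w_i\|\le\delta/4$. Hence $f(a)\le e^{-\delta^2/(8h)}$ in all other cases. Define

$$
P_==\sum_{|a|=k}p(a)f(a),\qquad P_>=\sum_{|a|>k}\theta^{|a|-k-1}p(a)f(a),\qquad \rho=2e^{L-\delta^2/(8h)}.
$$

Since $w$ is isolated, $P_=\le\rho P_>$ when $k<n_*$, and $P_>\le\rho P_=$ when $k=n_*$.

Let $t=A(v-\inf I_{k+1})/\Delta\in[0,A]$. We have $q_v(k\mid k)=1$ and, for $m>k$,

$$
q_v(k+1\mid m)=\theta^{m-k-1}e^{-t},\qquad q_v(k\mid m)=\theta^{m-k-1}(1-e^{-t}).
$$

By (2), the insertion rate per unit of $t$ is

$$
\frac{e^{-t}P_>}{P_=+(1-e^{-t})P_>} .
$$

For $k<n_*$, this is at least $e^{-t}/(\rho+1-e^{-t})$, whose integral over $[0,A]$ is $\log((\rho+\theta)/\rho)$. So the probability that the first failure is a missed insertion in $I_{k+1}$ is at most $\rho/(\rho+\theta)\le2\rho$. For $k=n_*$, the rate is at most $\rho e^{-t}$. So the probability that the first failure is an extra insertion is at most $\rho$.

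**Concluding the proof.** Below level $h$, the sampler is the fixed dimensional reverse diffusion for the datapoints of size $n_*$. Its endpoint follows their posterior distribution given the state at level $h$. If no failure has occurred, the same likelihood bound shows that this endpoint differs from $w$ with probability at most $\rho$.

Finally, $\rho\le2e^{L-B}\le\varepsilon/(3N)$. The total error probability is at most $\varepsilon/3+2N\rho\le\varepsilon$. ∎

### A.5 Proof of Proposition 4

For marked cloud data and any $\ell\ge0$, the function $H_v(\mathbf X)=\mathbb E[\ell(\mathbf X_0)\mid\mathbf X_v=\mathbf X]$ is a ratio of two solutions of the forward equation. It therefore solves the backward equation of the unguided sampler. It is smooth in $\mathbf x$ and locally absolutely continuous in $v>0$. Under any guide, Itô's formula gives

$$
dH=\nabla H\cdot\mathbf u\,ds+d(\text{local martingale}). \tag{14}
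$$

Take $h=h_0$ and $k=\lceil N/2\rceil$, and let $\ell$ be the indicator that the size is at least $k$. Then $\nabla H=H\zeta$, where $\zeta=(\hat{\mathbf x}^\ell_v-\hat{\mathbf x}_v)/v$ if $H>0$ and $\zeta=0$ otherwise. Since $\Gamma=0$, both posterior means have nonnegative entries with sum at most $1$. Thus $\|\zeta\|^2\le2/v^2$.

By (14), $H\exp(-\int\zeta\cdot\mathbf u\,ds)$ is a nonnegative local martingale. If $q_V(1\mid2)=0$, its initial value is zero. Otherwise, (5) and $c_m\le\kappa^{m-2}c_2$ show that, for every initial position,

$$
H_V\le\sum_{m\ge k}\frac{c_m\,q_V(1\mid m)}{c_2\,q_V(1\mid2)}\le2\kappa^{k-2}\le2\kappa^{N/4}.
$$

On the event $\{\tau_k>h,\ \mathcal E\le hN^2/4\}$, we have $H_h=1$ and

$$
\int_h^V\zeta\cdot\mathbf u\,dv\le\sqrt{2/h}\,\sqrt{2\mathcal E}\le N .
$$

This event therefore has probability at most $2\kappa^{N/4}e^N$. That is at most $2\eta^2\le\eta$, because $\kappa e^4\le\eta$ and $N\ge8$.

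If instead $\mathbf X_0=w$ and $\tau_k\le h$, then at least $(N+1)/2$ indices $j$ have $\tau_j\le h$. By Lemma 2, outside an event of probability $48\eta$, at least $N/4$ of them are costly. Then (13) gives $\mathcal E\ge N^2/(8192h)$.

The proposition follows with $c=\min\{h_0/4,\ 1/(8192h_0)\}$. ∎

### A.6 Proof of Proposition 5

Consider the event used at the end of Section A.3, which has probability at least $1-\varepsilon$. On it, $\mathbf X_0=w$ implies that $\tau_2\le h\le1$ and that more than $3(N-1)/4$ indices are costly. At least $N/2-2$ of these indices are smaller than $N$. Multiplying the inequalities (11) gives

$$
0<\tau_N\le\Big(1+\frac1{16\gamma}\Big)^{2-N/2}.
$$

The insertion intensity (2) vanishes at these levels, so this outcome has probability zero. ∎

### A.7 Proof of Proposition 6

Take the data of Proposition 2 with $N=2$ and $L=8\log(1/z)$, and with $\delta$ to be chosen. Let $\ell(w)=1$, and let $\ell=\varepsilon e^{-L}$ elsewhere. Since $w$ is isolated, Proposition 1 applies. Also, $p^\ell(w)\ge1/(1+\varepsilon)\ge1-\varepsilon$.

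The function $H$ takes values in $[\varepsilon e^{-L},1]$. With $\mathbf u=\gamma\nabla\log H$, equation (14), localization and monotone convergence give

$$
\gamma\,\mathbb E\int_0^VH\,\|\nabla\log H\|^2dv\le1 .
$$

Hence $\mathbb E[\mathcal E]\le\gamma_0e^L/(2\varepsilon)$, for every schedule and every $\delta$. Choose $\delta\le1/2$ so small that

$$
\frac{\gamma_0e^L}{2\varepsilon}\le\frac{\varepsilon L}{1000\,\delta^2}.
$$

By Markov's inequality, $\mathcal E\ge L/(1000\delta^2)$ has probability at most $\varepsilon$. Proposition 2 then gives $\mathbb P(\mathbf X_0=w)\le2\varepsilon$. The output law and $p^\ell$ therefore differ by at least $1-3\varepsilon$ on $\{w\}$. ∎
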